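\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\title{The Price of Truncated Inference in Latent Variable Optimization:\\ Precision and Gradient Complexity Depend on the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\providecommand{\norm}[1]{\lVert#1\rVert}
\providecommand{\ip}[2]{\langle#1,#2\rangle}
\providecommand{\ub}[1]{\overline{#1}}
\providecommand{\lb}[1]{\underline{#1}}
\def\eps{\varepsilon}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cU{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately latent variables must be inferred, in the worst case, to find an $\eps$-stationary point of $J(\theta)=\min_u\ub J(\theta,u)$. Here $\theta\in\RR^d$, the function $\ub J$ is $L$-smooth in $\theta$ and convex in $u$, and stationarity refers to the true slope of $J$, not to the gradient of a surrogate. If inference is a black box with duality gap $\rho\eps^2/(2L)$ and $\rho$ is bounded away from one, then $(1-\rho)^{-d/2}$ inference calls are necessary and sufficient, up to polynomial factors. A gap of order $\eps^2/(Ld)$ restores the usual $O(\eps^{-2})$ iteration count, and no latent variables need to be stored. For jointly smooth $\ub J$ with a bounded latent domain this gives a method using $O(\sqrt d\,\eps^{-3})$ gradient evaluations. We prove that this is optimal among all randomized first-order methods up to a factor $\sqrt{\log d}$, once $d$ exceeds a polynomial in $1/\eps$ and the latent dimension may be polynomial in $d$. In high dimension, minimizing over a convex inner problem is therefore harder than maximizing over a concave one, for which dimension-free bounds are known.
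\end{abstract}

\section{Introduction}
\label{sec:intro}

This work concerns objectives that are defined through an inner minimization,
\begin{align}
  J(\theta) := \min_{u\in\cU}\ub J(\theta,u), \qquad \theta\in\RR^d ,
  \label{eq:objective}
\end{align}
where $\ub J$ is convex in the latent variables $u$ and possibly non-convex in the parameters $\theta$. Confidence weights in robust fitting, relaxed labelings in structured prediction and activations of energy-based networks are examples of such latent variables. Minimization over $u$ is called inference. It is usually iterative and has to be stopped early.

Zach and Le~\cite{zach} asked how close to exact the inferred latent variables must be for the minimization of $J$ to succeed. They gave two acceptance tests based on the duality gap, and showed that the gap and the surrogate gradient $\nabla_\theta\ub J$ tend to zero. After finitely many steps, however, these two quantities can be small while $J$ is still steep. For $\ub J(\theta,u)=(\theta^2+1)/2-u\theta$ with $|u|\le1$ and a small $\theta>0$, the state $u=0$ has gap $\theta$ and surrogate gradient $\theta$, whereas $|J'(\theta)|=1-\theta$. This state is a mixture of two states whose gradients cancel. In one dimension a short step exposes the cancellation. We show that in high dimension it can stay hidden almost everywhere.

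Let $L$ be the smoothness constant of $\ub J$ and let $\Delta$ bound the initial suboptimality. A point is $\eps$-stationary if $J$ decreases at rate at most $\eps$ in every direction. For differentiable $J$ this means $\norm{\nabla J}\le\eps$. We answer three questions.
\begin{enumerate}
\item \emph{Which gap is sufficient?} With a gap of order $\eps^2/(Ld)$, a randomly perturbed majorization-minimization (MM) method finds an $\eps$-stationary point with constant probability in $O(1+L\Delta/\eps^2)$ iterations. It allows cold starts and mini-batches (Section~\ref{sec:perturbed}).
\item \emph{What does a larger gap cost?} If the problem is accessible only through inference with gap $\rho\eps^2/(2L)$, then the optimal number of calls is $(1-\rho)^{-d/2}$. This holds up to factors polynomial in $d$ and $L\Delta/\eps^2\ge1$, for $\rho$ bounded away from one. The lower bound holds for infinitely differentiable $J$ (Section~\ref{sec:precision}).
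\item \emph{Can a method avoid the dimension by looking inside the inference problem?} It cannot. Let $\ub J$ be jointly smooth and let $\cU$ have radius $R$. For $\eps$ small relative to $LR$ and $\sqrt{L\Delta}$, the perturbed method uses $O(\sqrt d\,L^2R\Delta/\eps^3)$ gradient evaluations. When both dimensions are large enough, every randomized first-order method needs $\Omega(\sqrt{d/\log d}\;L^2R\Delta/\eps^3)$, regardless of memory or warm starts (Section~\ref{sec:lower}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

The tests of Zach and Le~\cite{zach} build on generalized MM~\cite{parizi}, in which the upper bounds need not touch the objective. Incremental MM is analyzed in~\cite{mairal}, and gradient methods with inexact oracles for convex objectives in~\cite{devolder}. If $\nabla J$ is Lipschitz, a gap can be converted into a gradient error by a standard inequality. The Lipschitz constant of $\nabla J$ is not controlled by that of $\nabla\ub J$, and it may be infinite. We return to this case in Section~\ref{sec:applications}.

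The function $J$ is a quadratic minus a convex function. For such functions Pang, Razaviyayn and Alvarado~\cite{pang} advocate directional stationarity, of which our criterion is the approximate version. Feng and Yuan~\cite{feng} reach such points asymptotically by taking exact subgradients at randomly perturbed iterates. Our algorithm uses the same perturb-then-step pattern, and our contribution is the gap it tolerates. The analysis uses the near-linearity of a convex function around a random point, an idea that also drives the oracle reductions of Lee, Sidford and Vempala~\cite{lee}. Chen, Li and So~\cite{chenli} give finite-time guarantees for approximate Clarke stationarity of weakly concave functions. That notion is weaker, as it accepts the local maximizer $\theta=0$ in the example above.

Intractability results are known for general Lipschitz functions~\cite{kornowski} and for bilevel problems with distinct upper and lower objectives~\cite{chenxu}. They do not apply to Eq.~\ref{eq:objective}, which we solve with polynomially many queries. Dimension-dependent noise thresholds are known for convex minimization from function values~\cite{risteski}. The closest complexity results concern the mirror problem with a concave inner \emph{maximization}. It admits a dimension-free bound of order $\eps^{-3}$ up to logarithms~\cite{thekumparampil}, and corresponding lower bounds appear in~\cite{wu,pan}. We are not aware of an earlier dimension-dependent lower bound for Eq.~\ref{eq:objective} with exact gradients of a smooth $\ub J$.

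Several tools are borrowed. The upper bound in Section~\ref{sec:precision} is a random direct search, cf.~\cite{gratton}. Polytopes that are hard to distinguish from a ball occur in~\cite{brieden}. Our hard convex subproblem is the smoothed Nemirovski function~\cite{guzman,diakonikolas}. Hidden random directions~\cite{carmon}, and placing one inner chain in each outer stage~\cite{litian}, are established techniques for lower bounds.

\section{Stationarity and Inexact Upper Bounds}
\label{sec:setting}

\paragraph{General setting}
Let $\cU\subseteq\RR^D$ be closed and convex. All norms are Euclidean. We always assume:
\begin{enumerate}
\item[(A1)] $\ub J(\theta,\cdot)$ is convex and attains its minimum $J(\theta)$ on $\cU$. Moreover $J\ge0$ and $J(0)\le\Delta$.
\item[(A2)] $\ub J(\cdot,u)$ has an $L$-Lipschitz gradient for every $u\in\cU$.
\end{enumerate}
When counting gradient evaluations we add:
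\begin{enumerate}
\item[(A3)] $\cU$ lies in a ball of radius $R$, and $\nabla\ub J$ is $L$-Lipschitz on $\RR^d\times\cU$.
\end{enumerate}
By (A2) the function $h(\theta):=\frac L2\norm\theta^2-J(\theta)$ is a maximum of convex functions, hence convex. Thus $J$ has directional derivatives, and its \emph{slope} is
\begin{align}
  S(\theta):=\max_{\norm n\le1}\,-J'(\theta;n)=\max_{p\in\partial h(\theta)}\norm{L\theta-p}.
  \label{eq:slope}
\end{align}
We call $\theta$ \emph{$\eps$-stationary} if $S(\theta)\le\eps$. Comparing directional derivatives shows that for differentiable $f$,
\begin{align}
  f\ge J\text{ near }\theta,\quad f(\theta)=J(\theta)\qquad\Longrightarrow\qquad S(\theta)\ge\norm{\nabla f(\theta)}.
  \label{eq:touch}
\end{align}

\paragraph{Truncated inference}
A \emph{$\delta$-inference call} at $\theta$ returns some $u\in\cU$, the entire function $\ub J(\cdot,u)$, and a number $\lb J$ with
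\[
  \ub J(\theta,u)-\delta\le\lb J\le J(\theta).
\]
The number $\lb J$ plays the role of the dual bound. Let $\partial_\delta h(\theta)$ be the set of all $p$ with $h(\theta')\ge h(\theta)-\delta+\ip p{\theta'-\theta}$ for all $\theta'$. It contains $\partial h(\theta)$, and we denote its diameter by $W_\delta(\theta)$. Suppose $\ub J(\theta,u)\le J(\theta)+\delta$ and put $g=\nabla_\theta\ub J(\theta,u)$. Linearizing the convex minorant $\frac L2\norm\cdot^2-\ub J(\cdot,u)$ of $h$ gives $L\theta-g\in\partial_\delta h(\theta)$. Therefore
\begin{align}
  \big|S(\theta)-\norm g\big|\le W_\delta(\theta).
  \label{eq:width}
\end{align}

\paragraph{The baseline: gradient steps on the upper bound}
The update $\theta\gets\theta-g/L$ changes $J$ by at most $\delta-\norm g^2/(2L)$. Among $T$ iterates, one therefore has $\norm g^2\le2L(\Delta/T+\delta)$. A small surrogate gradient thus needs only $\delta$ of order $\eps^2/L$, in any dimension. The difficulty lies entirely in the term $W_\delta$ of Eq.~\ref{eq:width}.

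\section{Perturbed Majorization-Minimization}
\label{sec:perturbed}

A large value of $W_\delta$ forces $h$ to bend, and this is visible in a Gaussian average. Throughout, $Z$ is a standard normal vector in $\RR^d$.

\begin{lemma}
\label{lem:bend}
Let $\nu^2=32\pi\delta^2/\eps^2$ and $I(\theta):=\EE\,h(\theta+\nu Z)-h(\theta)$. Then $I\ge0$, and $I(\theta)\ge\delta$ whenever $W_\delta(\theta)>\eps/2$.
\end{lemma}
\begin{proof}
Jensen's inequality gives $I\ge0$. For $p,p'\in\partial_\delta h(\theta)$ with $\norm{p-p'}\ge\eps/2$ we have
\[
  I(\theta)\ge\nu\,\EE\max\{\ip pZ,\ip{p'}Z\}-\delta=\frac{\nu\norm{p-p'}}{\sqrt{2\pi}}-\delta\ge\delta. \qedhere
\]
\end{proof}

Bending of $h$ lowers the expected value of $J$ after a perturbation. Since $J\ge0$, it cannot occur too often. Alg.~\ref{alg:perturbed} exploits this. The variance of its perturbation is exponentially distributed, so that adding the extra variance $\nu^2$ of Lemma~\ref{lem:bend} increases its density only slightly.

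\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require accuracy $\eps$, failure probability $\beta\in(0,1)$
\State $\theta^{(0)}\gets0$,\quad $T\gets\big\lceil\frac{64L\Delta}{\beta\eps^2}\big\rceil$,\quad $s^2\gets\frac{\beta\eps^2}{32L^2d}$,\quad $\delta\gets\frac{\beta\eps^2}{1000Ld}$
\For{$t=1,\dotsc,T$}
\State Draw a standard normal $Z_t$ and an independent exponential $V_t$ with mean $s^2$
\State $\tilde\theta^{(t)}\gets\theta^{(t-1)}+\sqrt{V_t}\,Z_t$
\State Infer $u^{(t)}$ at $\tilde\theta^{(t)}$ with gap at most $\delta$
\State $\theta^{(t)}\gets\tilde\theta^{(t)}-\hat g_t/L$, where $\hat g_t$ equals or estimates $g_t:=\nabla_\theta\ub J(\tilde\theta^{(t)},u^{(t)})$
\EndFor
\State \Return $\tilde\theta^{(t^*)}$ for a uniformly random $t^*\in\{1,\dotsc,T\}$
\end{algorithmic}
\caption{Perturbed Majorization-Minimization}
\label{alg:perturbed}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
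Assume (A1) and (A2). Suppose that, given the history up to and including $u^{(t)}$, the estimate $\hat g_t$ has mean $g_t$ and $\EE\norm{\hat g_t-g_t}^2\le\beta\eps^2/32$. Then Alg.~\ref{alg:perturbed} returns an $\eps$-stationary point with probability at least $1-\beta$.
\end{theorem}
\begin{proof}
Put $\omega:=\beta\eps^2/(64L)$, so that $\Delta/T\le\omega$, $\delta\le\omega$ and $Lds^2/2=\omega$. Define
\[
  \Gamma_t(v):=\EE_Z\,h(\theta^{(t-1)}+\sqrt v\,Z)-h(\theta^{(t-1)})\ge0 .
\]
This is finite, because $J$ lies between zero and a quadratic. From $J=\frac L2\norm\cdot^2-h$ we get
\[
  \EE J(\tilde\theta^{(t)})=\EE J(\theta^{(t-1)})+\omega-\EE\Gamma_t(V_t).
\]
By (A2) and the bound on the gap,
\[
  \EE J(\theta^{(t)})\le\EE\Big[J(\tilde\theta^{(t)})+\delta-\frac{\ip{g_t}{\hat g_t}}L+\frac{\norm{\hat g_t}^2}{2L}\Big]
  \le\EE J(\tilde\theta^{(t)})+2\omega-\frac{\EE\norm{g_t}^2}{2L}.
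\]
Summing over $t$ and using $J\ge0$ yields
\begin{align}
  \EE\Big[\frac{\norm{g_{t^*}}^2}{2L}+\Gamma_{t^*}(V_{t^*})\Big]\le4\omega .
  \label{eq:budget}
\end{align}
Markov's inequality gives $\PP(\norm{g_{t^*}}>\eps/2)\le32L\omega/\eps^2=\beta/2$.

The density of $V_t+\nu^2$ is at most $e^{\nu^2/s^2}$ times that of $V_t$, and our parameters satisfy $\nu^2\le s^2$. Since $\Gamma_t\ge0$,
\[
  \EE I(\tilde\theta^{(t)})=\EE\big[\Gamma_t(V_t+\nu^2)-\Gamma_t(V_t)\big]
  \le(e^{\nu^2/s^2}-1)\,\EE\Gamma_t(V_t)\le\frac{2\nu^2}{s^2}\,\EE\Gamma_t(V_t).
\]
Lemma~\ref{lem:bend} and Eq.~\ref{eq:budget} now imply
\[
  \PP\big(W_\delta(\tilde\theta^{(t^*)})>\eps/2\big)\le\frac{8\omega\nu^2}{s^2\delta}=\frac{128\pi Ld\delta}{\eps^2}\le\frac\beta2 .
\]
The claim follows from Eq.~\ref{eq:width}.
\end{proof}

Under (A3), $k$ steps of the accelerated projected gradient method from any point of $\cU$ leave a gap of at most $8LR^2/(k+1)^2$~\cite{beck}. This gives the following count.

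\begin{corollary}
\label{cor:upper}
Under (A1)--(A3) and for fixed $\beta$, Alg.~\ref{alg:perturbed} can be run with
$O\big((1+L\Delta/\eps^2)(1+\sqrt d\,LR/\eps)\big)$ evaluations of $\nabla\ub J$ and projections onto $\cU$.
\end{corollary}

\paragraph{Memory and mini-batches}
Let $\ub J=\frac1N\sum_i\ub J_i(\theta,u_i)$, and infer each $u_i$ by a deterministic cold-started routine with gap $\delta$. Then $g_t$ can be accumulated term by term, with one $u_i$ in memory at a time. If the resulting per-term gradients have variance at most $\sigma^2$, a mini-batch of $\lceil32\sigma^2/(\beta\eps^2)\rceil$ independent indices satisfies the hypothesis of Theorem~\ref{thm:upper}. Inference is then run only on the sampled terms.

\section{The Cost of a Larger Duality Gap}
\label{sec:precision}

In this section a method learns about the problem only through $\delta$-inference calls, and it must succeed for all valid replies. We write
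\[
  \delta=\rho\,\frac{\eps^2}{2L},\qquad 0<\rho<1 .
\]

\begin{theorem}
\label{thm:precision}
There are absolute constants $C,d_0$ such that the following holds for $d\ge d_0$ and $\Delta\ge\eps^2/L$. Consider randomized methods that return an $\eps$-stationary point with probability at least $2/3$ on every problem satisfying (A1) and (A2).
\begin{enumerate}
\item[(a)] Every such method needs at least $e^{-C/(1-\rho)}(1-\rho)^{-d/2}$ calls in the worst case. This remains true if $J$ is promised to be infinitely differentiable with an $(Ld\log d)$-Lipschitz gradient.
\item[(b)] One such method makes $O\big(dK\log K\cdot(1-\rho)^{-d/2}\big)$ calls, where $K=\frac{3dL\Delta}{(1-\rho)\eps^2}$.
\end{enumerate}
\end{theorem}

A reply that is valid for $\delta$ is valid for any larger gap. Hence, for fixed $L\Delta/\eps^2\ge1$, polynomially many calls in $d$ suffice if and only if $\delta=O(\eps^2\log d/(Ld))$.

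The hard objective is a smoothed truncated quadratic distance to a random point cloud. Let $P$ be a homogeneous Poisson process in $\RR^d$ with on average $3r^d$ points in a ball of radius $r$. With $\nu:=1/(d\log d)$, set
\begin{align}
  f(\theta):=\tfrac12\min\{1,\dist(\theta,P)^2\},\qquad J(\theta):=\EE_Z f(\theta+\nu Z).
  \label{eq:cloud}
\end{align}
At a typical point $J$ is within $O(1/d)$ of $1/2$. Its gradient nevertheless has almost unit length, as the next lemma shows. Its proof is in Appendix~\ref{app:geometry}.

\begin{lemma}
\label{lem:cloud}
There is an absolute constant $C_0$ such that $\PP(\norm{\nabla J(\theta)}>1-C_0/d)\ge0.8$ for all large $d$ and every fixed $\theta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:precision}]
(a) Rescaling $\theta$ and $\ub J$ preserves $\rho$ and $L\Delta/\eps^2$. We may therefore take $L=1$ and $\eps=1-C_0/d$, and then $\Delta\ge1/2$ for large $d$.

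The function $f$ is $1$-Lipschitz with values in $[0,\frac12]$, and $\frac12\norm\cdot^2-f$ is convex. The function $J$ in Eq.~\ref{eq:cloud} inherits these properties. It is infinitely differentiable, and $\nabla^2J(\theta)=\nu^{-1}\EE[\nabla f(\theta+\nu Z)Z^T]$ has operator norm at most $1/\nu$. Let $u=(w,t)\in\RR^d\times\RR$ and
\[
  \ub J(\theta,u):=\tfrac12\norm\theta^2-\ip\theta w+t,\qquad \cU:=\{u:\ub J(\cdot,u)\ge J\}.
\]
The set $\cU$ is closed and convex. The tangent planes of $h$ show that $\min_{\cU}\ub J(\theta,\cdot)=J(\theta)$. Thus (A1) and (A2) hold.

The \emph{default reply} at $\theta$ is $u=(\theta,(\norm\theta^2+1)/2)$ together with $\lb J=b:=\frac12-\delta$. Its upper bound is $\ub J(\theta',u)=\frac12+\frac12\norm{\theta'-\theta}^2$, so $u\in\cU$. The reply does not depend on $P$, and it is valid whenever $J(\theta)\ge b$. Our inference routine gives the default reply when it is valid and an exact reply otherwise.

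For fixed $\theta$ and $t>0$ we have $\PP(f(\theta)<t)\le3(2t)^{d/2}$. Put $b':=b(1+2/d)$. Markov's inequality, Jensen's inequality and translation invariance give
\[
  \PP(J(\theta)<b)\le\frac{\EE(b'-f(0))_+}{b'-b}\le\frac{3}{b'-b}\int_0^{b'}(2t)^{d/2}\,dt=3(2b')^{d/2}\le3e\,(2b)^{d/2}.
\]
Since $2b=1-\rho\eps^2\le1-\rho+2C_0/d$, this is at most
\[
  p_0:=3e\cdot e^{C_0/(1-\rho)}(1-\rho)^{d/2}.
\]
Run a method with $Q$ calls on default replies only. Its queries and output are then independent of $P$. This run equals the true run except with probability $Qp_0$. By Lemma~\ref{lem:cloud} its output is $\eps$-stationary with probability at most $0.2$. Hence $2/3\le0.2+Qp_0$, which proves (a).

(b) Put $\rho':=\rho+(1-\rho)/d$, $\delta':=\rho'\eps^2/(2L)$ and $r:=\eps\sqrt{\rho'}/L$. The method keeps a point $\theta$, initially $0$, and the upper bound value reported there. It calls inference at $\theta+rn$ for a uniformly random unit vector $n$, and moves there if the reported value is lower by at least $\delta'-\delta$. Reported values are non-negative, so there are at most $(\Delta+\delta)/(\delta'-\delta)\le K$ moves.

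Suppose $S(\theta)>\eps$. By Eq.~\ref{eq:slope} there is a vector $g$ with $\norm g>\eps$ and $J(\theta+rn)\le J(\theta)+r\ip gn+Lr^2/2$. If $\ip{-g}n\ge\sqrt{\rho'}\norm g$, then $J(\theta+rn)\le J(\theta)-\delta'$ and the method moves. A coordinate of $n$ has density at least $\frac12(1-t^2)^{(d-3)/2}$, so this event has probability at least
\[
  \frac12\int_{\sqrt{\rho'}}^1t\,(1-t^2)^{(d-3)/2}\,dt\ge\frac{(1-\rho')^{d/2}}{2d}\ge\frac{(1-\rho)^{d/2}}{4d}=:p_1 .
\]
The method stops after $\lceil\log(3K+3)/p_1\rceil$ consecutive rejections. By a union bound over the at most $K+1$ visited points, it fails with probability at most $1/3$.
\end{proof}

\section{A Lower Bound for All First-Order Methods}
\label{sec:lower}

Theorem~\ref{thm:precision} does not cover methods that regularize inference, warm-start it, or update $\theta$ and $u$ jointly. We now allow all of these. A \emph{first-order method} knows $\cU$ and the problem constants. It adaptively queries the exact value and full gradient of $\ub J$ at arbitrary points of $\RR^d\times\cU$, and then outputs a point $\hat\theta$. Its memory, randomness and computation are unrestricted.

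\begin{theorem}
\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Suppose
\[
  \frac{L\Delta}{\eps^2}\ge C,\qquad\frac{LR}\eps\ge C,\qquad
  \frac d{\log d}\ge C\bigg[\Big(\frac{L\Delta}{\eps^2}\Big)^3+\Big(\frac{LR}\eps\Big)^2\bigg].
\]
For every first-order method that makes at most
\[
  c\,\frac{L^2R\Delta}{\eps^3}\sqrt{\frac d{\log d}}
\]
queries, there are two problems as follows. Both satisfy (A1)--(A3), and in both $\cU$ is a product of balls of dimension polynomial in $d$.
\begin{enumerate}
\item[(a)] The first obeys the Polyak--\L{}ojasiewicz inequality $J-\min J\le C\Delta\eps^{-2}S^2$. With probability at least $0.9$, the output is farther than $\eps/L$ from every $\eps$-stationary point, and $J(\hat\theta)-\min J\ge c\Delta$.
\item[(b)] In the second, $J$ is continuously differentiable, and $\norm{\nabla J(\hat\theta)}>\eps$ with probability at least $0.9$.
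\end{enumerate}
\end{theorem}

In this range Corollary~\ref{cor:upper} is optimal up to a factor $O(\sqrt{\log d})$. Part (a) shows that the dimension also matters for objective values, even when every point of zero slope is a global minimizer.

The hard objective has many stages. Each stage contains the support function of a polytope, and finding any vertex leads to the next stage. In almost all directions this support function is within $O(\log d/d)$ of that of a ball. The latent variables are arranged so that a method sees only the ball until it has solved a convex problem to that accuracy. Each stage uses a new convex problem.

We first work in normalized units, with an even number $T\ge2$ of stages and a radius $r\ge1$. We assume $d/\log d\ge C'(T^3+r^2)$ for a large absolute constant $C'$. Two functions \emph{agree} at a point if their values and gradients coincide there. We write $[k]=\{1,\dotsc,k\}$.

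\subsection{The objective}

Let $m=\lfloor d/2\rfloor$ and $\theta=(x,y)$ with $y\in\RR^m$. The following lemma is proved in Appendix~\ref{app:geometry}.

\begin{lemma}
\label{lem:polytope}
For large $m$ and $\alpha:=120\log m/m$ there is a finite set $P$ of unit vectors in $\RR^m$ such that $\max_{p\in P}\ip py\ge(\frac14-\alpha)\norm y$ for all $y$, while $\max_{p\in P}\ip py>\frac14$ on at most a fraction $m^{-3}$ of the unit sphere.
\end{lemma}

Let $P_1,\dotsc,P_T$ be independent uniformly random rotations of $P$, and put $\pi_k(y):=\max_{p\in P_k}\ip py\ge0$. Let $v_1,\dotsc,v_T$ be independent uniform unit vectors in disjoint coordinate blocks of $x$, each of dimension $\lfloor m/T\rfloor$. Write $x_k:=\ip{v_k}x$. We use the constants
\[
  A:=144,\qquad\tau:=\frac1{8\sqrt T},\qquad B:=10A\sqrt T .
\]
Fix a cutoff $\chi:[0,\infty)\to[0,1]$ with Lipschitz derivative and $|\chi'|\le2$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

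\paragraph{The background}
Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{A,2(t-\tau)_+\}$. Put
\[
  \Psi(x):=\sum\nolimits_{k=1}^T\psi(x_k),\qquad F(\theta):=\tfrac12\norm\theta^2-\chi(\norm\theta/B)\,\Psi(x).
\]
We have $\norm{\nabla\Psi}\le A\sqrt T$ and $0\le\Psi(x)\le A\sqrt T\norm x$. By the product rule, $\nabla F$ is Lipschitz with an absolute constant, and
\begin{align}
  F(\theta)\ge0,\qquad\norm{\nabla F(\theta)}\ge\norm\theta-5A\sqrt T\ge\norm\theta/2\qquad\text{for }\norm\theta\ge B.
  \label{eq:far}
\end{align}
For $\norm\theta\le B$ we have $F=\sum_k\phi(x_k)+\frac12\norm{\theta_\perp}^2$. Here $\theta_\perp$ is the component of $\theta$ orthogonal to all $(v_k,0)$, and $\phi(t):=t^2/2-\psi(t)$ has derivative
\[
  \phi'(t)=\begin{cases}t,&t\le\tau,\\2\tau-t,&\tau\le t\le A/2+\tau,\\t-A,&t\ge A/2+\tau.\end{cases}
\]
The minimum of $\phi$ is $\phi(A)=-A^2/4+A\tau\in[-5184,-5166]$. Define the centers $c_I:=(A\sum_{k\in I}v_k,\,0)$ for $I\subseteq[T]$. From $|\phi'(t)|\ge\dist(t,\{0,A\})-2\tau$ we obtain
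\begin{align}
  \norm{\nabla F(\theta)}\ge\min\nolimits_I\norm{\theta-c_I}-\tfrac14\qquad\text{for }\norm\theta\le B.
  \label{eq:near}
\end{align}

\paragraph{The stages}
For $I\ne[T]$ let $k(I)$ be the smallest index not in $I$, and let $\chi_I(\theta):=\chi(\norm{\theta-c_I}/36)$. Define
\begin{align}
  G_k(x,y)&:=\max\Big\{\pi_k(y),\;2\pi_k(y)-\tfrac14(\norm y^2+1)+\ip{v_k}x\Big\},\nonumber\\
  J(\theta)&:=F(\theta)-\sum\nolimits_{I\ne[T]}\chi_I(\theta)\,G_{k(I)}(\theta-c_I).
  \label{eq:hardJ}
\end{align}
The term $I$ vanishes outside the open ball of radius $72$ around $c_I$. These \emph{stage balls} are disjoint and lie in $\{\norm\theta<B\}$. The second entry of $G_k$ takes over when $y$ is near a vertex, and it pushes $x$ along $v_k$.

\begin{lemma}
\label{lem:landscape}
Let $c^*:=c_{[T]}$ and $J^*:=J(c^*)$.
\begin{enumerate}
\item[(i)] $J^*=\min J$ and $J(0)-J^*\le5184\,T$.
\item[(ii)] $S(\theta)>1/10$ whenever $\norm{\theta-c^*}\ge1$, and $J-J^*\le O(T)\,S^2$ everywhere.
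\item[(iii)] If $\norm\theta\ge B$, or if $x_k\le\tau$ for all $k>T/2$, then $\norm{\theta-c^*}\ge143$ and $J(\theta)-J^*\ge1000\,T$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $J(0)=0$ and $J^*=F(c^*)=T\phi(A)=\min F$. For $\norm\xi\le72$ we have $0\le G_k(\xi)\le3\norm\xi\le216$. Hence $F-216\le J\le F$.

In the stage ball around $c_I$ we have $x_{k(I)}\le A/2$. There $F-J^*\ge(A/2-\tau)^2/2>216$, which proves (i). For (iii) use Eq.~\ref{eq:far} if $\norm\theta\ge B$. Otherwise $\phi(x_k)\ge0$ for all $k>T/2$, so $J-J^*\ge5166\,T/2-216$. The distance bound is immediate in both cases.

For (ii), first let $\theta$ lie outside all stage balls, with $\norm{\theta-c^*}\ge1$. Then Eqs.~\ref{eq:touch}, \ref{eq:far} and~\ref{eq:near} give $S(\theta)\ge3/4$.

Now let $\xi=\theta-c_I$ with $\norm\xi<72$ and $k=k(I)$. Since $k\notin I$, the component of $\xi$ along $v_k$ is $x_k$. The function $G_k$ is the maximum of the smooth pieces
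\[
  \ip py\quad\text{(first kind)},\qquad 2\ip py-\tfrac14(\norm y^2+1)+x_k\quad\text{(second kind)},\qquad p\in P_k .
\]
Replacing $G_k$ in Eq.~\ref{eq:hardJ} by an active piece gives a function to which Eq.~\ref{eq:touch} applies. If a piece of the second kind is active, then $\norm y^2/4\le\pi_k(y)+x_k\le144$, so $\norm y\le24$. Every active piece therefore has gradient norm at most $2+12+1=15$.

If $\norm\xi\ge36$, Eq.~\ref{eq:near} gives $S(\theta)\ge36-\frac14-15-\frac2{36}\cdot216>8$.

If $\norm\xi<36$, then $\chi_I=1$ near $\theta$ and $\phi'(x_k)\le\tau$. An active piece of the second kind gives the derivative $\phi'(x_k)-1\le-7/8$ along $v_k$, so $S(\theta)\ge7/8$. Suppose instead that $\ip py$ is active and $S(\theta)\le1/10$. Then $\norm{y-p}\le1/10$ and $|\phi'(x_k)|\le1/10$, and the latter implies $x_k\ge-1/10$. The piece of the second kind for the same $p$ then exceeds $\ip py$ by at least $0.9-2.21/4-0.1>0$. This is a contradiction.

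It remains to compare $J-J^*$ with $S^2$. Within distance $1$ of $c^*$ we have $J-J^*=\frac12\norm{\theta-c^*}^2=S^2/2$. Elsewhere in $\{\norm\theta\le B\}$ we have $J-J^*=O(T)$ and $S>1/10$. For $\norm\theta>B$ we have $J-J^*\le\norm\theta^2\le4S^2$.
\end{proof}

\subsection{The latent variables}

\paragraph{A slow convex problem}
Given $0<\eta\le1/100$ and $r\ge1$, let $n:=\lfloor r/(10\sqrt\eta)\rfloor$ and $\gamma:=\sqrt{\eta/n}$. Let $z$ consist of $n$ blocks of dimension $m^7$, and let $e_j$ be an independent uniform unit vector in block $j$. For $i\in[n]$ define
\begin{align}
  q_i(z):=\min_{z'}\Big\{\tfrac12\norm{z-z'}^2+\gamma\max\Big(0,\ \max_{j\le i}\big[\ip{e_j}{z'}+5\gamma(2n-j)\big]\Big)\Big\}.
  \label{eq:chain}
\end{align}
We call $q:=q_n$ an \emph{$(\eta,r)$-chain}.

\begin{lemma}
\label{lem:chain}
The chain $q$ is convex, non-negative and $\gamma$-Lipschitz. It has a $1$-Lipschitz gradient and vanishes at a point of norm at most $r$. If $|\ip{e_j}z|\le\gamma$ for all $j\ge i$, then $q$ agrees with $q_i$ at $z$, and $q(z)\ge3\eta$.
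\end{lemma}
\begin{proof}
Each $q_i$ is the Moreau envelope of a non-negative $\gamma$-Lipschitz convex function. This gives the regularity claims. It also shows that the minimizer $z'$ satisfies $\nabla q_i(z)=z-z'$ and $\norm{z-z'}\le\gamma$. The point $-\sum_j5\gamma(2n-j)e_j$ is a zero of $q$, and its norm is at most $10\gamma n^{3/2}\le r$.

Under the last hypothesis, consider the ball of radius $\gamma$ around $z$. On it the $i$-th bracket in Eq.~\ref{eq:chain} is at least $5\gamma(2n-i)-2\gamma\ge3n\gamma$, and all later brackets are at most $5\gamma(2n-i)-3\gamma$. The problems defining $q$ and $q_i$ thus have the same minimizer and the same value. This value is at least $3n\gamma^2=3\eta$.
\end{proof}

The next lemma displays one function in place of another until the chain has been solved.

\begin{lemma}
\label{lem:gate}
Let $f$ and $\hat f$ be functions of $(\theta,w)$ on a product of convex sets. Suppose both are convex in $w$ with $\ell_0$-Lipschitz gradients, and that $0\le f-\hat f\le\eta$ and $\norm{\nabla(f-\hat f)}\le2\sqrt\eta$. Let $q$ be an $(\eta,r)$-chain. Define $\Lambda$ by $\Lambda(0)=0$ and $\Lambda'(t)=\min\{1,t_+/\eta\}$, and put
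\[
  \Phi:=f+\Lambda\big(\hat f+q(z)-f\big).
\]
Then $\Phi$ is convex in $(w,z)$, its gradient is $(3\ell_0+6)$-Lipschitz, and $\min_{\norm z\le r}\Phi=f$. Wherever $q(z)\ge2\eta$, the function $\Phi$ agrees with $\hat f+q-\eta/2$.
\end{lemma}
\begin{proof}
The map $(a,b)\mapsto b+\Lambda(a-b)$ is convex and non-decreasing in both arguments, which gives convexity. The function $t:=\hat f+q-f$ has a $(2\ell_0+1)$-Lipschitz gradient, and $\norm{\nabla t}^2\le4\eta+\gamma^2\le5\eta$. Since $\Lambda'$ is bounded by $1$ and is $(1/\eta)$-Lipschitz, $\Lambda'(t)\nabla t$ is $(2\ell_0+6)$-Lipschitz. We have $\Phi\ge f$, with equality where $q=0$. Finally $q\ge2\eta$ implies $t\ge\eta$, where $\Lambda(t)=t-\eta/2$ and $\Lambda'(t)=1$.
\end{proof}

\paragraph{Hiding the polytope behind a ball}
For $\xi=(x,y)$ define
\[
  H_k(\xi):=\norm\xi^2+G_k(\xi),\qquad H_0(\xi):=\norm\xi^2+\tfrac14\norm y,\qquad\hat H_k:=\max\{H_k,H_0\}.
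\]
These functions are $1$-strongly convex, with minimum value $0$ at the origin. Their convex conjugates therefore have $1$-Lipschitz gradients that vanish at the origin.

Lemma~\ref{lem:polytope} gives $0\le\hat H_k(\xi)-H_k(\xi)\le\alpha\norm\xi$. Testing the supremum that defines $\hat H_k^*(w)$ at $\xi=\nabla H_k^*(w)$ yields $0\le H_k^*(w)-\hat H_k^*(w)\le\alpha\norm w$. Set $\eta:=201\alpha$. Our assumption on $d$ ensures $\eta\le1/100$ and $r^2\eta\le1$.

The difference $E:=H_k^*-\hat H_k^*$ lies in $[0,\eta]$ for $\norm w\le201$ and has a $2$-Lipschitz gradient. For $\norm w\le200$, a step of length $\sqrt\eta$ against $\nabla E(w)$ gives $0\le2\eta-\sqrt\eta\,\norm{\nabla E(w)}$. Thus $\norm{\nabla E(w)}\le2\sqrt\eta$.

Take independent $(\eta,r)$-chains $q^1,\dotsc,q^T$ on a common space, with vectors $e^k_j$ and truncations $q^k_i$. Let $\Phi_k(w,z)$ be given by Lemma~\ref{lem:gate} with $f=H_k^*$, $\hat f=\hat H_k^*$ and $q=q^k$. On $\cU:=\{u=(w,z):\norm w\le200,\ \norm z\le r\}$ define
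\begin{align}
  \ub J(\theta,u):=F(\theta)+\sum\nolimits_{I\ne[T]}\chi_I(\theta)\Big[\norm{\theta-c_I}^2-\ip{\theta-c_I}w+\Phi_{k(I)}(w,z)\Big].
  \label{eq:hardJbar}
\end{align}

\begin{lemma}
\label{lem:valid}
The function $\ub J$ is convex in $u$, and its minimum over $\cU$ is the function $J$ of Eq.~\ref{eq:hardJ}. Its gradient is $\ell$-Lipschitz on $\RR^d\times\cU$ for an absolute constant $\ell\ge1$.
\end{lemma}
\begin{proof}
Convexity follows from $\chi_I\ge0$. At each $\theta$ at most one term is present. Let $\xi=\theta-c_I$ and $k=k(I)$ for that term. Minimization over $z$ turns $\Phi_k$ into $H_k^*$. Subgradients of $H_k$ at $\xi$ have norm at most $144+15<200$, so minimization over $w$ turns the bracket into $\norm\xi^2-H_k(\xi)=-G_k(\xi)$.

On $\cU$ we have $q^k\le2\gamma r\le2$. Hence, over its stage ball, each bracket has value, gradient and gradient Lipschitz constant bounded by absolute constants. The same holds for $\chi_I$. The products and their gradients vanish on the boundaries of the disjoint stage balls. The last claim follows.
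\end{proof}

\subsection{Counting the queries}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Consider a method with $Q:=nT/2$ queries. Label query number $(k-1)n+i$ by $(k,i)$, where $k\le T/2$ and $i\in[n]$. Note that $n\le1/\eta\le m$ and $Q\le m^2$.

Obtain $\ub J_{k,i}$ from Eq.~\ref{eq:hardJbar} by three changes. Replace $\Psi$ by $\sum_{l<k}\psi(x_l)$. Keep only the terms with $I\subseteq[k-1]$. In the term $I=[k-1]$, replace $\Phi_k$ by $H_0^*(w)+q^k_i(z)-\eta/2$. The result depends only on $(v_l,P_l,q^l)_{l<k}$ and on $e^k_1,\dotsc,e^k_i$.

We claim that $\ub J$ agrees with $\ub J_{k,i}$ at $(\theta,w,z)$ under these conditions:
\begin{enumerate}
\item[(G1)] $\norm\theta\ge2B$, or $x_l\le\tau$ for all $l\ge k$;
\item[(G2)] $|\ip{e^k_j}z|\le\gamma$ for all $j\ge i$;
\item[(G3)] the point $\xi^0=(x^0,y^0):=\nabla H_0^*(w)$ satisfies $\pi_k(y^0)\le\norm{y^0}/4$ and $\ip{v_k}{x^0}\le1/8$.
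\end{enumerate}
By (G1), the removed parts of $F$ vanish together with their gradients, and $\theta$ lies outside the stage balls with $I\not\subseteq[k-1]$. By (G2) and Lemmas~\ref{lem:chain} and~\ref{lem:gate}, $\Phi_k$ agrees with $\hat H_k^*+q^k_i-\eta/2$. By (G3) and the inequality $t/2-t^2/4-1/8\le t/4$, we have $G_k(\xi^0)\le\norm{y^0}/4$. Thus $\hat H_k\ge H_0$ holds with equality at $\xi^0$, so $w\in\partial H_0(\xi^0)\subseteq\partial\hat H_k(\xi^0)$. Consequently $\hat H_k^*$ agrees with $H_0^*$ at $w$, and the claim follows.

In the \emph{simulated run}, query $(k,i)$ is answered using $\ub J_{k,i}$. In this run the query $(k,i)$ is independent of $P_k$, of $v_l$ for $l\ge k$, and of $e^k_j$ for $j\ge i$. For a uniform unit vector $e$ in dimension $b$ and a fixed vector $a$, we have the standard bound $\PP(|\ip ea|>t)\le2\exp(-bt^2/(2\norm a^2))$. We also have $\norm{\xi^0}\le200$ and $\gamma^2/r^2\ge\eta^3\ge m^{-3}$. With Lemma~\ref{lem:polytope}, a given query violates (G1)--(G3) with probability at most
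\[
  2Te^{-\Omega(m/T^3)}+2ne^{-m^4/2}+m^{-3}+2e^{-\Omega(m/T)}\le2m^{-3},
\]
provided $C'$ is large. The simulated output is independent of $v_l$ for $l>T/2$. By the estimate used for (G1), it violates the hypothesis of Lemma~\ref{lem:landscape}(iii) with probability at most $m^{-3}$.

Therefore, with probability at least $0.95$, all queries satisfy (G1)--(G3) and Lemma~\ref{lem:landscape}(iii) applies to the output. On this event the true and simulated runs coincide, by induction on the queries. By averaging, the same probability bound holds for some fixed instance.

Finally we restore the units. Put $a:=20\ell\eps/L$ and use the function
\[
  (\theta,u)\mapsto\frac{La^2}\ell\big(\ub J(\theta/a,u/a)-\min J\big)\qquad\text{on }\RR^d\times a\,\cU .
\]
Its gradient is $L$-Lipschitz, and slopes are multiplied by $20\eps$. Let $T$ be the largest even integer with $(La^2/\ell)(5184T+2)\le\Delta$, and let $r:=R/a-201$. Then (A1)--(A3) hold, with $T=\Theta(L\Delta/\eps^2)$ and $r=\Theta(LR/\eps)$. Moreover
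\[
  Q=\Theta\big(Tr/\sqrt\eta\big)=\Theta\Big(\frac{L^2R\Delta}{\eps^3}\sqrt{\frac d{\log d}}\Big).
\]
All assertions of (a) now follow from Lemma~\ref{lem:landscape}.
\end{proof}

Part (b) follows from a second application of Lemma~\ref{lem:gate}, given in Appendix~\ref{app:smooth}.

\section{Applications}
\label{sec:applications}

\subsection{Choosing the Gap in Sufficient Descent MM}

The SuDeMM test of~\cite{zach} accepts a gap of $\rho\norm g^2/(2L)$, and its authors use $\rho=1/2$. As long as $\norm g\ge\eps$, it therefore accepts any gap up to $\eps^2/(4L)$. By Theorem~\ref{thm:precision}, a method that never asks for more than this accuracy needs $\Omega(2^{d/2})$ calls to guarantee an $\eps$-stationary point. This does not conflict with the asymptotic analysis in~\cite{zach}, where the requested gap tends to zero. It shows how small the gap must become before a run can be stopped.

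\subsection{Objectives with a Lipschitz Gradient}

Suppose $\nabla J$ is $\kappa L$-Lipschitz with $\kappa\ge1$, as happens for jointly smooth $\ub J$ with strongly convex inference. Then $\norm{p-\nabla h(\theta)}^2\le2(1+\kappa)L\delta$ for all $p\in\partial_\delta h(\theta)$. The baseline of Section~\ref{sec:setting} thus succeeds with $\rho$ of order $1/\kappa$, and Theorem~\ref{thm:upper} allows $\rho$ of order $1/d$.

Conversely, let $d'$ be the largest integer with $d'\le d$ and $d'\log d'\le\kappa$, and suppose $d'\ge d_0$. Apply Theorem~\ref{thm:precision}(a) in dimension $d'$ and add unused coordinates. For $\rho\le1/2$ this forces $\Omega(e^{\rho d'/2})$ calls. For fixed $L\Delta/\eps^2\ge1$, the largest $\rho$ that permits a number of calls polynomial in $\min\{d,\kappa\}$ is therefore $1/\min\{d,\kappa\}$, up to logarithmic factors.

\subsection{Inner Minimization versus Inner Maximization}

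Suppose instead that $\ub J$ satisfies (A3), is concave in $u$, and is maximized over $u$. Thekumparampil et al.~\cite[Theorem~2]{thekumparampil} show that $O(L^2R\Delta\eps^{-3}\log^2(1/\eps))$ gradient evaluations give a point within $\eps/(2L)$ of a point with a subgradient of norm at most $\eps$. Such a point has slope at most $\eps$. Theorem~\ref{thm:lower}(a) rules out this guarantee for inner minimization at any dimension-free cost. Under the same smoothness, radius and success criterion, the two problems are separated by a factor $\sqrt d$, up to logarithms.

\section{Conclusion}

In the worst case, efficient minimization with black-box convex inference requires a duality gap of order $\eps^2/(Ld)$, up to a factor $\log d$. Larger gaps have an exponential cost whose base we determined exactly. Access to exact gradients of a jointly smooth $\ub J$ does not remove the dimension. In the high-dimensional range of Theorem~\ref{thm:lower}, a perturbed cold-start method is within $O(\sqrt{\log d})$ of the best first-order method.

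This last factor remains open, as does the optimal complexity with mini-batches. Our hard instances use exponentially many competing latent states, and we do not claim that any particular model from applications is equally hard. It would be useful to know which structural assumptions permit a larger gap.

\appendix

\section{Two geometric estimates}
\label{app:geometry}

\begin{proof}[Proof of Lemma~\ref{lem:cloud}]
By translation invariance take $\theta=0$. Let $r_1<r_2$ be the two smallest norms in $P$, and let $p$ be the point of norm $r_1$. The numbers $3r_1^d$ and $3r_2^d$ are the first two arrivals of a unit-rate Poisson process. Hence the law of $(d\log r_1,d\log r_2)$ does not depend on $d$, and $\PP(r_1<1)=1-e^{-3}>0.95$. There are therefore absolute constants $c_1,C_1>0$ such that, for large $d$,
\[
  1-C_1/d\le r_1\le1-c_1/d,\qquad r_2-r_1\ge c_1/d
\]
holds with probability at least $0.9$.

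The sum $\Sigma:=\sum_{p'\in P}\exp(-2d(\norm{p'}-1)_+)$ has expectation
\[
  3+3\int_1^\infty d\,t^{d-1}e^{-2d(t-1)}\,dt\le6 .
\]
Thus $\Sigma\le60$ with probability at least $0.9$. Fix $P$ satisfying both events. The remaining probabilities refer to $Z$.

Let $p'\in P\setminus\{p\}$ and $t:=\norm{p'}-r_1\ge c_1/d$. If $p'$ is at least as close to $\nu Z$ as $p$ is, then $2\nu\ip Z{p'-p}\ge\norm{p'}^2-r_1^2\ge t\norm{p'-p}$. For large $d$ this has probability at most
\[
  \exp\big(-t^2/(8\nu^2)\big)=\exp\big(-(td)^2\log^2d/8\big)\le d^{-3}e^{-2dt}.
\]
Since $t\ge(\norm{p'}-1)_+$, these probabilities sum to at most $60d^{-3}$.

Next, $\norm{\nu Z-p}<1$ unless $2\nu|\ip Zp|\ge c_1/(2d)$ or $\nu^2\norm Z^2\ge c_1/(2d)$. By Gaussian tail bounds both events have probability $o(d^{-3})$. Consequently $\nabla f(\nu Z)=\nu Z-p$ outside an event of probability at most $d^{-2}$. Using $\norm{\nabla f}\le1$, $\EE Z=0$ and the Cauchy--Schwarz inequality,
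\[
  \norm{\nabla J(0)+p}=\norm{\EE[\nabla f(\nu Z)-(\nu Z-p)]}\le2d^{-2}+\nu\sqrt d\cdot d^{-1}<1/d .
\]
The lemma follows with $C_0=C_1+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:polytope}]
Let $\sigma(t)$ be the fraction of the unit sphere on which the first coordinate exceeds $t$. That coordinate has density proportional to $(1-t^2)^{(m-3)/2}$. For large $m$ and $t\ge1/8$, the logarithmic derivative of this density is at most $-m/10$. Hence
\[
  \sigma(\tfrac14-\tfrac\alpha2)\ge e^{m\alpha/20}\sigma(\tfrac14)=m^6\sigma(\tfrac14).
\]
Let $P$ consist of $M:=\lfloor m^{-3}/\sigma(\frac14)\rfloor$ independent uniform unit vectors. The second property holds for every outcome, by a union bound.

For a fixed unit vector $y$, the probability that $\max_p\ip py\le\frac14-\frac\alpha2$ is at most $\exp(-M\sigma(\frac14-\frac\alpha2))\le e^{-m^3/2}$. The sphere has an $(\alpha/2)$-net of size at most $(6/\alpha)^m\le m^m$. For some outcome, the maximum therefore exceeds $\frac14-\frac\alpha2$ on the whole net. It is $1$-Lipschitz and positively homogeneous in $y$, which gives the first property.
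\end{proof}

\section{A differentiable hard instance}
\label{app:smooth}

Making inference strongly convex rounds the kinks of $J$, and this creates new stationary points. We conceal their location by a small random shift.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Start from the random instance of Eq.~\ref{eq:hardJbar} in normalized units, and put $J^\circ(\theta,u):=\ub J(\theta,u)-\frac12\norm\theta^2$. This function vanishes for $\norm\theta\ge2B$ and has an $(\ell+1)$-Lipschitz gradient. Its gradient is thus bounded uniformly over all instances.

Let $\eta':=1/(100Q^2)$, and let $q'$ be an independent $(\eta',1)$-chain in a new variable $z'$ with $\norm{z'}\le1$. This chain has length $Q$. Let $\zeta$ be independent and uniform in a ball around the origin of radius $\varrho\le1/100$. For a sufficiently small deterministic $\varrho$, the functions
\[
  f(\theta,u):=J^\circ(\theta+\zeta,u),\qquad\hat f(\theta,u):=J^\circ(\theta,u)-\eta'/2
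\]
satisfy the hypotheses of Lemma~\ref{lem:gate} with $\eta'$. Let $\Phi$ be the resulting function. For $0\le\mu\le1$ define
\[
  \ub J_\mu(\theta,u,z'):=\tfrac12\norm\theta^2+\Phi(\theta,u,z')+\mu\norm{(u,z')}^2 ,
\]
and let $J_\mu$ be its minimum over $(u,z')$. The gradient of $\ub J_\mu$ is $\ell'$-Lipschitz for an absolute constant $\ell'\ge\ell$. For $\mu>0$ the inner minimizer is unique, so $J_\mu$ is continuously differentiable by Danskin's theorem. For $\mu=0$,
\begin{align}
  J_0(\theta)=J(\theta+\zeta)-\ip\theta\zeta-\tfrac12\norm\zeta^2 .
  \label{eq:shift}
\end{align}

In the simulated run, answer query $t=(k-1)n+i$ using
\[
  \ub J_{k,i}(\theta,u)+q'_t(z')-\eta'+\mu\norm{(u,z')}^2 .
\]
This run does not depend on $\zeta$. The step $\gamma'$ of the new chain satisfies $\gamma'^2=1/(100Q^3)\ge m^{-6}/100$. Hence the hypothesis of Lemma~\ref{lem:chain} for $q'$, with index $t$, fails at some query with probability at most $2Q^2e^{-m/200}\le0.01$. Combine this with Lemma~\ref{lem:gate} and the proof of part (a). With probability at least $0.94$, the simulated run equals the true run and its output satisfies $\norm{\hat\theta-c^*}\ge143$.

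Let $W_\delta$ be the diameter from Section~\ref{sec:setting} for the convex function $\frac{\ell'}2\norm\cdot^2-J$. Put
\[
  X_\delta:=\{\theta:\norm\theta\le3B,\ W_\delta(\theta)>1/100\}.
\]
As $\delta\downarrow0$, the compact $\delta$-subdifferentials decrease to the subdifferential, which is a single point almost everywhere. By dominated convergence the expected volume of $X_\delta$ tends to zero. The shift $\zeta$ is independent of $X_\delta$ and the simulated output, so
\[
  \PP(\hat\theta+\zeta\in X_\delta)\le\frac{\EE\operatorname{vol}(X_\delta)}{\operatorname{vol}\{\theta:\norm\theta\le\varrho\}} .
\]
The right-hand side depends neither on the method nor on $\mu$. Fix $\delta\le1/2$ that makes it at most $0.01$. Then fix $\mu>0$ such that $\mu\norm{(u,z')}^2\le\delta$ on the latent domain.

Suppose that the runs coincide, that $\norm{\hat\theta-c^*}\ge143$, and that $\hat\theta+\zeta\notin X_\delta$. If $\norm{\hat\theta}>2B+1$, then $\nabla J_\mu(\hat\theta)=\hat\theta$. Otherwise, note that the inner minimizer for $\ub J_\mu$ has gap at most $\delta$ for $\ub J_0$. Eqs.~\ref{eq:width} and~\ref{eq:shift} and Lemma~\ref{lem:landscape}(ii) give
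\[
  \norm{\nabla J_\mu(\hat\theta)}\ge S(\hat\theta+\zeta)-\norm\zeta-W_\delta(\hat\theta+\zeta)>\tfrac1{10}-\tfrac2{100}>\tfrac1{20},
\]
where $S$ is the slope of $J$. Thus $\norm{\nabla J_\mu(\hat\theta)}>1/20$ with probability at least $0.93$, and by averaging this holds for some fixed instance.

Finally $|J_\mu-J|\le\eta'/2+\delta\le1$, so $J_\mu(0)-\min J_\mu\le5184T+2$. The latent domain has radius at most $r+201$. The rescaling from part (a), with $\ell'$ in place of $\ell$, completes the proof.
\end{proof}

\small
\begin{thebibliography}{99}
\bibitem{beck} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2009.
\bibitem{brieden} A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz, and M.~Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 2001.
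\bibitem{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{chenli} H.~Chen, J.~Li, and A.~M.-C. So. Set smoothness unlocks Clarke hyper-stationarity in bilevel optimization. arXiv:2506.04587, 2025.
\bibitem{chenxu} L.~Chen, J.~Xu, and J.~Zhang. On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis. In \emph{COLT}, 2024.
\bibitem{devolder} O.~Devolder, F.~Glineur, and Y.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.}, 2014.
\bibitem{diakonikolas} J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{JMLR}, 2020.
\bibitem{feng} Z.~Feng and Y.~Yuan. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084, 2026.
\bibitem{gratton} S.~Gratton, C.~W. Royer, L.~N. Vicente, and Z.~Zhang. Direct search based on probabilistic descent. \emph{SIAM J. Optim.}, 2015.
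\bibitem{guzman} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 2015.
\bibitem{kornowski} G.~Kornowski and O.~Shamir. Oracle complexity in nonsmooth nonconvex optimization. \emph{JMLR}, 2022.
\bibitem{lee} Y.~T. Lee, A.~Sidford, and S.~Vempala. Efficient convex optimization with membership oracles. In \emph{COLT}, 2018.
\bibitem{litian} H.~Li, Y.~Tian, J.~Zhang, and A.~Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. In \emph{NeurIPS}, 2021.
\bibitem{mairal} J.~Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. \emph{SIAM J. Optim.}, 2015.
\bibitem{pan} S.~Pan, T.~Zheng, and J.~Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.
\bibitem{pang} J.-S. Pang, M.~Razaviyayn, and A.~Alvarado. Computing B-stationary points of nonsmooth DC programs. \emph{Math. Oper. Res.}, 2017.
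\bibitem{parizi} S.~N. Parizi, K.~He, R.~Aghajani, S.~Sclaroff, and P.~Felzenszwalb. Generalized majorization-minimization. In \emph{ICML}, 2019.
\bibitem{risteski} A.~Risteski and Y.~Li. Algorithms and matching lower bounds for approximately-convex optimization. In \emph{NeurIPS}, 2016.
\bibitem{thekumparampil} K.~K. Thekumparampil, P.~Jain, P.~Netrapalli, and S.~Oh. Efficient algorithms for smooth minimax optimization. arXiv:1907.01543, 2019.
\bibitem{wu} Q.~Wu, Z.~Gu, and J.~Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.
\bibitem{zach} C.~Zach and H.~Le. Truncated inference for latent variable optimization problems: Application to robust estimation and learning. arXiv:2003.05886, 2020.
\end{thebibliography}

\end{document}
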